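# The iteration complexity of networked top-$k$ selection via dissipative linear methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can select its $k$ most informative data points by minimizing a sum of pinball losses. Zhang and Vasconcelos smooth these losses, run EXTRA, and prove an iteration bound quadratic in $nR/(g\Delta)$. Here $n$ is the number of agents, the scores lie in $[-R,R]$ with resolution $\Delta$, and $g$ is the multiplicity parameter. We determine, up to logarithmic factors, how far this bound can be improved by *dissipative linear methods*. These are linear recursions in the local gradients that obey the energy inequality of EXTRA and ADMM. They may have any memory, and coefficients that vary over time and across agents. Suppose $4g\le k\le(n+1)/2$ and $R\ge50\Delta$. On every connected graph of diameter $D$, the optimal number of rounds for the iterates to settle from a score-independent start is $D+\Lambda_k\sqrt{R/(g\Delta)}$, up to logarithmic factors, where $\Lambda_k^2$ is the value of a conductance design problem. It is attained without smoothing, using two registers and one transmitted scalar per round. In particular, the exponent $2$ of $nR/(g\Delta)$ can be lowered to $1/2$, and no further within this class. Nonlinear procedures such as bisection are not subject to the lower bound.

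## I. Introduction

Sensor networks and robot teams often collect more data than they can upload. If each agent scores its own data point, deciding what to upload reduces to agreeing on the $k$-th largest score $\theta_k$. This score minimizes a sum of pinball losses, so the agents can find it by distributed convex optimization, exchanging only estimates with their neighbors.

Zhang and Vasconcelos [1] smooth the losses and apply EXTRA [2]. Let the scores lie in $[-R,R]$ with resolution $\Delta$ and multiplicity parameter $g$, and let $\gamma=1-\sigma_2(W)$ be the spectral gap of the weight matrix. With the dependence on $R$ written out, the leading term of their Theorem 2 has order
$$\frac1{\sqrt\gamma}\Big(\frac{nR}{g\Delta}\Big)^2.\tag{1}$$

### A. Motivation

There are many ways to try to improve (1). One can change the kernel, widen the smoothing, replace it by a proximal step, reweight the links, or give the agents more memory. We seek the limit of all these changes together.

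The usual lower bounds for distributed optimization do not give this limit. They force a method to discover one new coordinate at a time, and quantile estimation has only one coordinate.

### B. Contributions

Throughout, $4g\le k\le(n+1)/2$ and $R\ge50\Delta$.

1. We prove that the iterates of any dissipative linear method, started independently of the scores, need $\Omega\big(D+\Lambda_k\sqrt{R/(g\Delta\log n)}\big)$ rounds to settle. The bound holds on every connected graph. It covers the pinball loss itself and every smoothing allowed by Lemmas 5 and 6 of [1].

2. We give a two-register method in this class that matches the bound on every graph, up to logarithmic factors. With ordinary gossip weights it replaces (1) by $\tilde O\big(\sqrt{nR/(g\Delta\gamma)}\big)$. On the ring, the optimum in the class is $\tilde\Theta\big(n\sqrt{kR/(g\Delta)}\big)$.

3. We show that smoothed EXTRA needs $\Omega(nR/(g\Delta))$ rounds throughout its standard step-size range, even with averaged output. For compactly supported kernels, warm starts and $R\ge250\Delta$, we extend the ring lower bound to Nesterov-type momentum.

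### C. Related Work

Iutzeler [4] computes quantiles by ADMM. Van Elst et al. [5] give a two-register asynchronous method and prove linear convergence on piecewise linear-quadratic losses through an error bound. The optimal general-purpose nonsmooth method of Scaman et al. [6], run to the accuracy that selection requires, uses $O(nR/(g\Delta\sqrt\gamma))$ rounds. The lower bounds in [6], [7] need high dimension. Those for linear iterations in [8] concern centralized quadratic problems. We know of no earlier lower bound for first-order methods on the networked pinball problem.

Search-based algorithms [9]–[11] make nonlinear decisions between counting phases and can be much faster. For example, $O(D\log_Dn)$ rounds suffice with a spanning tree [10]. Our results show that no tuning of a dissipative linear method closes this gap.

Several tools come from earlier work. The dissipativity view of optimization methods, including multipliers for momentum, follows [12], [13]. The trade-off behind our lower bound is familiar in teleoperation, where a passive link with delay must be either heavy or soft [14]. Comparing runs that differ at a few agents resembles the hybrid argument of [15]. The duality between conductances and embeddings follows [16]. Our algorithm is a regularized form of decentralized ADMM [3], with a square-root rate of the kind found in [17]. The tree reweighting in Lemma 5 is close to that of [18].

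### D. Paper Organization

Section II derives the energy inequality of EXTRA, and Section III turns it into a definition. Section IV proves the lower bound, and Section V presents the matching algorithm. Section VI evaluates the bounds, and Section VII concludes. Appendix A proves the lemmas, and Appendix B treats momentum.

## II. Prelude – The Energy Inequality of Smoothed EXTRA

Let $u_i^t$ be the gradient of agent $i$'s smoothed loss at its estimate $w_i^t$. With $K=\frac\beta2(I-W)\succeq0$, the algorithm of [1] reads
$$w^{t+1}=w^t-\alpha(u^t+v^t+Kw^t),\qquad v^{t+1}=v^t+Kw^{t+1}.$$
For $M$-smooth local losses, the standard step-size condition is
$$\alpha^{-1}-\|K\|\ge M/2.\tag{2}$$
The tuning in [1, Lemma 7] satisfies it.

Feed the recursion two *arbitrary* sequences $u$ from the same initial state. Let $x^t$ and $y^t$ be the differences of the estimates and of the inputs. Then $x^0=0$ and
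$$y^t=-K(x^1+\dots+x^{t+1})-(\alpha^{-1}I-K)(x^{t+1}-x^t).$$
Take the inner product with $x^{t+1}$ and sum over $t<T$. For any semi-inner product and any sequence with $a^0=0$,
$$\sum_{t<T}\langle a^{t+1},a^{t+1}-a^t\rangle=\tfrac12\|a^T\|^2+\tfrac12\sum_{t<T}\|a^{t+1}-a^t\|^2.$$
Applying this identity to both terms, and using (2), gives
$$\sum_{t<T}\langle y^t,x^{t+1}\rangle\le-\frac M4\|x^T\|^2-\frac M4\sum_{t<T}\|x^{t+1}-x^t\|^2.$$
Young's inequality then yields
$$\sum_{t<T}\big\langle y^t,\;x^t-M^{-1}y^t\big\rangle\le-\frac M4\|x^T\|^2.\tag{3}$$
Our main lower bound uses only the fact that the left side is nonpositive.

## III. Problem Setup

### A. Scores and Losses

The $n$ agents form a connected undirected graph with distance $d(i,j)$ and diameter $D$. Agent $i$ holds a score $s_i$. Negating the scores exchanges the ranks $k$ and $n+1-k$, so we take $k\le(n+1)/2$. As in [1], put $p=1-(k-\frac12)/n$ and
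$$g_m=\min\big\{\#\{i:s_i\le\theta_k\}-np,\;\;np-\#\{i:s_i<\theta_k\}\big\}.$$
Fix $g\in\{\frac12,\frac32,\dots\}$. A score list is *admissible* if its entries lie in $\Delta\mathbb Z\cap[-R,R]$ and $g_m\ge g$. For $g=\frac12$ the second condition always holds.

**Assumption 1.** We have $k\ge4g$, and $Q=R/\Delta$ is an even integer with $Q\ge50$.

Rounding $R$ to make $Q$ even changes only constants.

**Assumption 2.** The local losses satisfy $\partial f_i(x)=\psi(x-s_i)-p$, where $\psi$ is a distribution function with its jumps filled in. The mass of $\psi$ outside $[-\Delta,\Delta]$ is at most $\varepsilon_0=k/(16n)$.

The unit step gives the pinball loss. Under Lemma 5 of [1], Nesterov's smoothing has no mass outside $[-\Delta,\Delta]$. Under Lemma 6 of [1], Markov's inequality bounds that mass by $g/(4n)\le\varepsilon_0$ for every kernel.

Let $M\in(0,\infty]$ be the Lipschitz constant of $\psi$. Assumption 2 implies $1/M\le3\Delta$.

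### B. Dissipative Linear Methods

**Definition 1 (Linear method).** In round $t\ge0$, a linear method computes
$$w^t=b^t-\sum_{\tau\le t}G^{t,\tau}u^\tau,\qquad u_i^t\in\partial f_i(w_i^t).$$
The vectors $b^t$ and matrices $G^{t,\tau}$ do not depend on the scores, and $G^{t,\tau}_{ij}=0$ whenever $d(i,j)>t-\tau$. The diagonal matrix $G^{t,t}$ is nonnegative. Any remaining choice of subgradient follows a fixed local rule.

A positive entry $G^{t,t}_{ii}$ is a proximal step. The vectors $b^t$ encode the initial state. Memory and message length are unrestricted, and the coefficients may be designed with full knowledge of the graph and the parameters.

**Definition 2 (Dissipativity).** A linear method is dissipative if, for some $\ell\in[0,1/M]$, every sequence $y$ and every $T$ satisfy
$$\sum_{t\le T}\langle y^t,\xi^t\rangle\le0,\qquad\text{where }\ \xi^t=\xi^t(y)=-\sum_{\tau\le t}G^{t,\tau}y^\tau-\ell y^t.\tag{4}$$

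By scaling the inputs, (4) follows from any bound $\sum_{t\le T}\langle u^t,w^t\rangle\le C_T+\ell\sum_{t\le T}\|u^t\|^2$ that holds for arbitrary inputs. Smoothed EXTRA is dissipative by (3).

**Example 1.** Let $N,P\succeq0$ have off-diagonal entries only on edges, with $N+P$ diagonal and positive definite. For $\mu>0$ and $0<q\le1$, consider
$$u^t+v^t+\mu N(w^t-qw^{t-1})=0,\qquad v^t=qv^{t-1}+\mu Pw^t,\tag{5}$$
started from zero. Decentralized ADMM [3] is the case where $q=1$, $P$ is the Laplacian and $N$ is the signless Laplacian.

For $z=(w,v)$, put $\|z\|_V^2=\mu\,w^\top Nw+\mu^{-1}v^\top P^+v$. Since $v^t$ lies in the range of $P$,
$$-\langle u^t,w^t\rangle=\langle z^t,\,z^t-qz^{t-1}\rangle_V.\tag{6}$$
The right side is at least $\frac12\|z^t\|_V^2-\frac12\|z^{t-1}\|_V^2$. Hence (5) is dissipative with $\ell=0$.

**Definition 3 (Settling time).** The settling time is the least $T$ such that $\|w^t-\theta_k\mathbf 1\|_\infty<\Delta/2$ for all $t\ge T$ and all admissible lists.

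This is the error measure used in the experiments of [1].

### C. Selection Conductance

**Definition 4 (Cutoff).** For $\phi\in[0,1]^n$, let $\nu(\phi)=\min\{k,|\operatorname{supp}\phi|\}$. We call $\phi$ a cutoff if $1\le|\operatorname{supp}\phi|\le n/2$ and $\phi_i=1$ for at least $\nu(\phi)/2$ agents.

**Definition 5 (Selection conductance).** Edge weights $c_{ij}\ge0$ are *feasible* if
$$\sum_{\text{edges }ij}c_{ij}(\phi_i-\phi_j)^2\ge\nu(\phi)\quad\text{for every cutoff }\phi.$$
The least total weight of a feasible choice is denoted by $\Lambda_k^2$.

Informally, every group of $\nu\le k$ agents must be joined to the bulk of the network by conductance of order $\nu$.

The indicator of a single agent is a cutoff, so feasible weights have degrees $c_i=\sum_jc_{ij}\ge1$. Placing weight $n^2$ on each edge of a spanning tree is feasible, by the Cauchy–Schwarz inequality along a path. Hence
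$$n/2\le\Lambda_k^2\le n^3.\tag{7}$$

## IV. Analysis

Fix a dissipative linear method with finite settling time $T$. We compare its runs on two pairs of lists. In the first pair, moving a few scores shifts every estimate by $R$. In the second, moving a group of scores by only $4\Delta$ changes each of their gradients by about one.

Neither change supplies much energy. Their superposition, however, transports a large amount of energy across the network. Energy travels at most one link per round, so enough of it must already be stored to cover what is in transit. Accumulating that energy takes many rounds.

### A. Properties of Dissipative Methods

**Lemma 1 (Energy supplied by a change of scores).** Let $y$ be the difference between the gradient sequences of the runs on $s$ and $s'$. Then $-y_i^t\xi_i^t\le|s_i-s_i'|$ for all $i$ and $t$.

Let $\Theta_t=\min\{t-T,\,3T-t\}_+/T$, a tent on $[T,3T]$ with $\sum_t\Theta_t=T$. For arbitrary sequences $y,\hat y$ and any $\phi\in\mathbb R^n$, define
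$$E(y)=-\sum_{t\ge0}(3T-t)_+\langle y^t,\xi^t\rangle,\qquad B_\phi(y,\hat y)=\frac12\sum_t\Theta_t\sum_i\phi_i\big(y_i^t\hat\xi_i^t+\hat y_i^t\xi_i^t\big).$$
For a difference of two runs, Lemma 1 gives
$$E(y)\le6T^2\|s-s'\|_1.\tag{8}$$
Write $\operatorname{Lip}(\phi)=\max_{\text{edges }ij}|\phi_i-\phi_j|$ and $[\phi]=\operatorname{Lip}(\phi)+\|\phi\|_\infty/T$.

**Lemma 2 (Finite speed of energy).** The quadratic form $E$ is positive semidefinite. For all $y,\hat y$ and $\phi$,
$$|B_\phi(y,\hat y)|\le[\phi]\sqrt{E(y)E(\hat y)}.$$

### B. Properties of the Hard Score Lists

**Lemma 3.** We have $D\le2T$. Moreover, there is a sequence $y_0$, and for each cutoff $\phi$ a sequence $y_\phi$, such that
$$E(y_0)\le12T^2gR,\qquad E(y_\phi)\le24T^2\Delta\,\nu(\phi),\qquad B_\phi(y_0,y_\phi)\ge\tfrac18TR\,\nu(\phi).$$

**Theorem 1 (Lower bound).** Under Assumptions 1 and 2, there is an absolute constant $c>0$ such that the settling time of every dissipative linear method satisfies
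$$T\ge\frac{c}{\operatorname{Lip}(\phi)}\sqrt{\frac{\nu(\phi)R}{g\Delta}}\quad\text{for every cutoff }\phi,\tag{9}$$
and
$$T\ge c\Big(D+\Lambda_k\sqrt{\frac{R}{g\Delta\log n}}\Big).\tag{10}$$

*Proof.* A cutoff takes both values $0$ and $1$, so $\operatorname{Lip}(\phi)\ge1/D\ge1/(2T)$. Thus $[\phi]\le3\operatorname{Lip}(\phi)$. Lemmas 2 and 3 give
$$\tfrac18TR\,\nu(\phi)\le3\operatorname{Lip}(\phi)\cdot17\,T^2\sqrt{gR\Delta\,\nu(\phi)},$$
which is (9).

For (10) we use many cutoffs at once. Associate with each cutoff the edge vector with entries $(\phi_i-\phi_j)^2/\nu(\phi)$, and let $\mathcal K$ be the convex hull of these vectors. Definition 5 and the minimax theorem give
$$\Lambda_k^{-2}=\max_{\pi}\inf_{a\in\mathcal K}\langle\pi,a\rangle=\inf_{a\in\mathcal K}\|a\|_\infty,$$
where $\pi$ ranges over probability vectors on the edges. Choose $a\in\mathcal K$ with $\|a\|_\infty\le2\Lambda_k^{-2}$. Rescaling its coefficients, we obtain finitely many cutoffs $\phi^h$ and numbers $\kappa_h$ with
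$$\sum_h\kappa_h^2\,\nu(\phi^h)=\frac{\Lambda_k^2}2,\qquad\sum_h\kappa_h^2(\phi_i^h-\phi_j^h)^2\le1\ \text{ on every edge}.$$
Each cutoff vanishes on at least half of the agents. Hence, for every $i$, the triangle inequality along paths gives
$$\sum_h\kappa_h^2(\phi_i^h)^2\le\frac2n\sum_j\sum_h\kappa_h^2(\phi_i^h-\phi_j^h)^2\le2D^2\le8T^2.$$

Take independent uniform signs $\chi_h$, and set
$$\phi=\sum_h\chi_h\kappa_h\phi^h,\qquad y=\sum_h\chi_h\kappa_h\,y_{\phi^h}.$$
The edge differences of $\phi$ and the numbers $\phi_i/T$ are at most $n^2$ subgaussian variables, each with variance proxy at most $8$. Therefore $\mathbb E\big([\phi]^2\big)=O(\log n)$.

Products of distinct signs have mean zero. Lemma 3 therefore gives
$$\mathbb E\,B_\phi(y_0,y)\ge\tfrac1{16}TR\Lambda_k^2,\qquad\mathbb E\,E(y)\le12T^2\Delta\Lambda_k^2.$$
Lemma 2 and the Cauchy–Schwarz inequality now yield
$$TR\Lambda_k^2\le O\big(\sqrt{\log n}\big)\,T^2\Lambda_k\sqrt{gR\Delta}.$$
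Together with $T\ge D/2$, this proves (10). ∎

## V. Leaky ADMM

Take feasible weights with Laplacian $L$ and degree matrix $C=\operatorname{diag}(c_i)$. Set
$$\lambda=\frac{16\log_2(4k)}{\Delta},\qquad\varepsilon=\frac{g}{2nR\lambda}.$$
Choose $\eta\in(0,1]$ such that
$$\eta C\preceq L+\varepsilon I,\tag{11}$$
and put
$$\delta=\sqrt{\frac\eta{3+\eta}},\qquad q=1-\delta,\qquad\mu=\frac{\lambda\delta}{1-\delta^2},\qquad\alpha_i=\frac1{3\mu c_i}.$$

**Algorithm 1: Top-$k$ selection via leaky ADMM**

Agent $i$ starts with registers $x_i=v_i=0$. In each round it performs the following steps.

1. Set $w_i=\operatorname{median}\{x_i-\alpha_i(1-p),\;s_i,\;x_i+\alpha_ip\}$ and send $w_i$ to its neighbors.
2. Compute $r_i=\mu\big(\sum_jc_{ij}(w_i-w_j)+(\varepsilon-\eta c_i)w_i\big)$.
3. Update $v_i\leftarrow qv_i+r_i$, and then $x_i\leftarrow q\big(w_i-\alpha_i(r_i+v_i)\big)$.

Step 1 is the proximal map of the unsmoothed pinball loss. The algorithm is therefore (5) with
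$$P=L+\varepsilon I-\eta C,\qquad N=3C-P.$$
Here $P\succeq0$ by (11). Also $N\succeq\frac12I$, because $L\preceq2C$, $C\succeq I$ and $\varepsilon\le\frac12$. So the algorithm is dissipative.

The leak $q<1$ makes the iteration a contraction, but it also moves the fixed point. The next lemma shows that the displacement is harmless at every agent.

**Lemma 4.** Let $f_i$ be the pinball losses of an admissible list, and let $w^*$ minimize $\sum_if_i(w_i)+\frac\lambda2w^\top(L+\varepsilon I)w$. Then $\|w^*\|_\infty\le R$ and $\|w^*-\theta_k\mathbf 1\|_\infty\le\Delta/4$.

**Lemma 5.** There are feasible weights for which (11) holds with $\eta^{-1}=\max\{72D^2,\;32\Lambda_k^2/(n\varepsilon)\}$.

**Theorem 2 (Upper bound).** Under Assumption 1, Algorithm 1 has settling time at most $\eta^{-1/2}\ln(4nQ/\eta)$. With the weights of Lemma 5, which are computed offline from the graph and $k$, this is
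$$O\Big(\Big(D+\Lambda_k\sqrt{\frac{R\log k}{g\Delta}}\Big)\log\frac{nR}\Delta\Big).$$

*Proof.* Put $u^*=-\lambda(L+\varepsilon I)w^*$, so that $u_i^*\in\partial f_i(w_i^*)$. Put $v^*=\mu Pw^*/\delta$. Since $\eta=3\delta^2/(1-\delta^2)$, we have
$$P+\delta^2N=(1-\delta^2)(L+\varepsilon I).$$
It follows that $z^*=(w^*,v^*)$ is a fixed point of (5).

Apply (6) to $z^t-z^*$. Its left side is nonpositive because subgradients are monotone. The Cauchy–Schwarz inequality gives
$$\|z^t-z^*\|_V\le q\,\|z^{t-1}-z^*\|_V.$$
Applying (6) to $z^*$ itself gives $\delta\|z^*\|_V^2=-\langle u^*,w^*\rangle\le nR$.

Now use $N\succeq\frac12I$, $\mu\delta\ge\lambda\eta/4$ and $\lambda\ge32/\Delta$:
$$\|w^t-w^*\|_\infty^2\le\frac{2nR}{\mu\delta}\,q^{2t+2}\le\frac{nR\Delta}{4\eta}\,q^{2t+2}.$$
Since $2\delta\ge\sqrt\eta$, the right side is below $\Delta^2/16$ once $t+1\ge\eta^{-1/2}\ln(4nQ/\eta)$. Lemma 4 completes the first claim. The second follows from Lemma 5 and (7). ∎

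## VI. Complexity of Distributed Top-$k$ Selection

Let $T^\star$ be the least settling time over all dissipative linear methods and all losses satisfying Assumption 2. Under Assumption 1, Theorems 1 and 2 give, on every connected graph,
$$T^\star=\tilde\Theta\Big(D+\Lambda_k\sqrt{\frac R{g\Delta}}\Big).$$
The two bounds differ by a factor $O(\log n\cdot\log(nQ))$. Both assumptions remain in force in this section.

### A. Order of Complexity

**Corollary 1 (Spectral gap).** Let $W$ be a symmetric weight matrix with $W\mathbf 1=\mathbf 1$, nonnegative off-diagonal entries and gap $\gamma>0$. With $c_{ij}=4W_{ij}/\gamma$ and $\eta=\varepsilon\gamma/8$, Algorithm 1 settles in
$$O\Big(\sqrt{\frac{nR\log k}{g\Delta\gamma}}\;\log\frac{nR}{\Delta\gamma}\Big)$$
rounds. Conversely, $T^\star=\Omega\big(\sqrt{nR/(g\Delta\log n)}\big)$ on every graph.

*Proof.* A cutoff vanishes on at least half of the agents, so $\phi^\top(I-W)\phi\ge\gamma\|\phi\|^2/2\ge\gamma\,\nu(\phi)/4$. The weights are thus feasible. Since $c_i\le8/\gamma$, condition (11) holds and Theorem 2 applies. The converse follows from (7) and (10). ∎

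**Corollary 2 (Rings).** Place the agents on a circle and link each to its $r$ nearest agents on either side, where $1\le r\le n/8$. Then
$$T^\star=\Omega\Big(\frac nr\sqrt{\frac{kR}{g\Delta}}\Big).$$
For $r=1$ this is tight up to logarithmic factors.

*Proof.* Let $\phi$ equal $1$ on $\lceil n/4\rceil$ consecutive agents and fall linearly to $0$ over $\lfloor n/8\rfloor$ positions on each side. This is a cutoff with $\nu(\phi)\ge k/3$ and $\operatorname{Lip}(\phi)=O(r/n)$, so (9) applies. For $r=1$, the weights $c_{ij}=kn$ are feasible. Hence $\Lambda_k^2\le kn^2$, and Theorem 2 gives the matching bound. ∎

With uniform weights, these graphs have $\gamma=\Theta(r^2/n^2)$. For $k=\Theta(n)$, Corollary 1 is therefore optimal within the class jointly in $n$, $g$, $R/\Delta$ and $\gamma$, up to logarithms.

The ring experiment in [1] suggests linear growth in $n$ at fixed $k/n$ and $\Delta$. In the worst case, nearly linear growth is attainable when $g$ is proportional to $k$. When $g$ is bounded, the growth is $n^{3/2}$ up to logarithms.

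### B. Retuning Smoothed EXTRA

**Corollary 3.** Run smoothed EXTRA on any graph, from a score-independent start, with any parameters satisfying (2). Suppose a fixed convex combination of $w^0,\dots,w^T$ is within $\Delta/2$ of $\theta_k$ at all agents for all admissible lists. Then $T\ge nR/(25g\Delta)$.

*Proof.* Use the first pair of lists in the proof of Lemma 3. Their quantiles differ by $R$, and $\|s-s'\|_1=2gR$. By (3) and Lemma 1, the difference of the estimates satisfies $\|x^t\|^2\le8gRt/M\le24gR\Delta T$ for $t\le T$. The same bound holds for convex combinations. Correctness on both lists requires $n(R-\Delta)^2\le24gR\Delta T$, and $R\ge50\Delta$. ∎

On graphs with constant gap, this is roughly the square of the settling time of Algorithm 1.

## VII. Conclusion and Future Work

For dissipative linear methods, the cost of top-$k$ selection is governed by the diameter and one conductance parameter of the graph. Two registers and one scalar message per round are nearly optimal. Extra memory, longer messages and the choice of kernel can gain at most logarithmic factors.

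The remaining logarithmic gap is open. Theorem 1 concerns the iterates themselves, and averaged outputs are treated only for EXTRA. Score-dependent starts, the explicit subgradient method on the unsmoothed loss, and step-size schedules that violate (4) are not covered, apart from the momentum schemes of Appendix B.

## Appendix A. Proofs of the Lemmas

### A. Proof of Lemma 1

Let $x$ be the difference of the estimates, so that $\xi=x-\ell y$. Since $\psi$ is monotone and $M$-Lipschitz,
$$y_i^t\big(x_i^t-(s_i-s_i')\big)\ge\ell\,(y_i^t)^2.$$
Thus $-y_i^t\xi_i^t\le-y_i^t(s_i-s_i')$. The claim follows from $|y_i^t|\le1$. ∎

### B. Proof of Lemma 2

Call finitely supported weights $\omega_i^t\ge0$ *causal* if $\omega_j^{t-1}\ge\omega_i^t$ whenever $t\ge1$ and $d(i,j)\le1$. We first show that causal weights satisfy
$$\sum_{i,t}\omega_i^t\,y_i^t\xi_i^t\le0\quad\text{for every }y.\tag{12}$$
Fix $a>0$ and let $U=\{(i,t):\omega_i^t>a\}$. If $(i,t)\in U$ and $d(i,j)\le t-\tau$, then $(j,\tau)\in U$. Setting $y$ to zero outside $U$ therefore leaves $\xi$ unchanged on $U$. Applying (4) to the truncated sequence gives $\sum_Uy_i^t\xi_i^t\le0$. Integrating over $a$ proves (12).

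The weights $(3T-t)_+$ are causal, so $E\succeq0$. For $\phi\ne0$, consider
$$\omega_i^t=(3T-t)_+\pm\Theta_t\phi_i/[\phi].$$
These weights vanish for $t\ge3T$. For $1\le t\le3T$ and $d(i,j)\le1$,
$$\omega_j^{t-1}-\omega_i^t\ge1-\frac{|\phi_i-\phi_j|+|\phi_j|/T}{[\phi]}\ge0.$$
Both choices of sign are thus nonnegative and causal. By (12), $|B_\phi(y,y)|\le[\phi]E(y)$.

Polarization gives $|B_\phi(y,\hat y)|\le\frac12[\phi]\big(E(y)+E(\hat y)\big)$. Replace $(y,\hat y)$ by $(ay,\hat y/a)$ and take the infimum over $a>0$. ∎

### C. Proof of Lemma 3

*The first pair.* Choose any set $Z$ of $2g$ agents. Give them score $R/2$ in $s$ and $-R/2$ in $s'$. In both lists, give $k-g-\frac12$ other agents score $R$ and the rest score $-R$. Both lists have $g_m=g$, their quantiles are $\pm R/2$, and $\|s-s'\|_1=2gR$.

Let $y_0$ be the gradient difference and $\xi_0=\xi(y_0)$. The bound on $E(y_0)$ is (8). For $t\ge T$ both runs have settled. Since $\ell\le3\Delta$,
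$$|\xi_{0,i}^t-R|\le4\Delta\ \text{ for all }i,\qquad|y_{0,i}^t|\le\varepsilon_0\ \text{ for }i\notin Z.\tag{13}$$

*The diameter.* By induction, $w_i^T$ depends only on the scores within distance $T$ of agent $i$. If $2g$ agents lay outside that ball, we could take them as $Z$. Agent $i$ would then have the same estimate in both runs, which is impossible. So every ball of radius $T$ contains more than $n-2g\ge n/2$ agents. Any two such balls meet, and $D\le2T$. In particular $T\ge1$.

*The second pair.* Let $\phi$ be a cutoff and $\nu=\nu(\phi)$. Choose a set $S$ of $\lceil\nu/2\rceil$ agents on which $\phi=1$. Assign scores as follows.

- The agents of $S$ have score $-2\Delta$ in $s$ and $2\Delta$ in $s'$.
- In both lists, $2g+|S|$ agents outside $\operatorname{supp}\phi$ have score $0$.
- In both lists, $k-g-\frac12-|S|$ further agents have score $2\Delta$, and the rest have score $-2\Delta$.

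These choices are possible. Indeed, $g+\frac12\le2g\le\lfloor k/2\rfloor$ and $|S|\le\lceil k/2\rceil$, so the third count is nonnegative. The second count is at most $k\le\lceil n/2\rceil$, and the three counts total at most $2k-1\le n$.

Both lists have $\theta_k=0$ and $g_m=g$, and $\|s-s'\|_1\le4\Delta\nu$. Let $y_\phi$ be the gradient difference and $\xi_\phi=\xi(y_\phi)$. The bound on $E(y_\phi)$ is again (8).

For $t\ge T$, we have $|\xi_{\phi,i}^t|\le4\Delta$ at all agents. We also have $y_{\phi,i}^t\ge\frac78$ on $S$, and $|y_{\phi,i}^t|\le\varepsilon_0$ on the rest of $\operatorname{supp}\phi$.

*The cross term.* Note that $\varepsilon_0|\operatorname{supp}\phi|\le\nu/16$ and $|Z\cap\operatorname{supp}\phi|\le\nu$. With (13), for $t\ge T$,
$$\sum_i\phi_i\big(y_{\phi,i}^t\xi_{0,i}^t+y_{0,i}^t\xi_{\phi,i}^t\big)\ge\frac{7\nu}{16}(R-4\Delta)-\frac\nu{16}(R+4\Delta)-\frac{17\nu}{16}\cdot4\Delta.$$
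The right side equals $\nu(\frac38R-\frac{25}4\Delta)$, which is at least $\nu R/4$ because $R\ge50\Delta$. Multiply by $\Theta_t/2$ and sum over $t$. ∎

### D. Proof of Lemma 4

Write $w=w^*$. Clipping to $[-R,R]$ increases no term of the objective, so uniqueness gives $\|w\|_\infty\le R$. The optimality condition is
$$\lambda Lw=-u-\lambda\varepsilon w=:e,\qquad u_i\in\partial f_i(w_i)\subseteq[-p,1-p].$$
Here $\lambda\varepsilon|w_i|\le g/(2n)$ and $\sum_ie_i=0$. Hence $|\sum_iu_i|\le g/2$.

If every $w_i$ exceeded $\theta_k$, then $\sum_iu_i\ge\#\{i:s_i\le\theta_k\}-np\ge g$. The opposite case fails in the same way. Thus $\min_iw_i\le\theta_k\le\max_iw_i$, and it suffices to bound the spread of $w$.

We have $|e_i|\le2$. The negative entries of $e$ have total magnitude at most $n(1-p)+g/2\le2k$. The positive entries have the same total. Therefore $|\langle e,\phi\rangle|\le2\nu(\phi)$ for every cutoff.

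Sort the entries as $w_{(1)}\ge\dots\ge w_{(n)}$, and put $h=\lfloor n/2\rfloor+1$. Take $j<j'\le h$ with $j'\le2j$ or $j\ge k$, and suppose that $a=w_{(j)}-w_{(j')}>0$. Let $\phi$ be $(w-w_{(j')}\mathbf 1)/a$ clipped to $[0,1]$. It has at least $j$ ones and at most $j'-1$ nonzero entries, so it is a cutoff.

Every edge satisfies $(w_i-w_l)(\phi_i-\phi_l)\ge a(\phi_i-\phi_l)^2$. By feasibility,
$$2\nu(\phi)\ge\langle e,\phi\rangle=\lambda\,\phi^\top Lw\ge\lambda a\,\nu(\phi).$$
So $a\le2/\lambda$.

Start at index $1$ and double it, capping at $h$. Once it is at least $k$, jump to $h$. This takes at most $\log_2(4k)$ steps, so $w_{(1)}-w_{(h)}\le\Delta/8$. The same argument for $-w$ gives $w_{(n+1-h)}-w_{(n)}\le\Delta/8$. Since $n+1-h\le h$, the spread is at most $\Delta/4$. ∎

### E. Proof of Lemma 5

Take feasible weights $c$ of total $\Lambda_k^2$, with mean degree $\bar c=2\Lambda_k^2/n$. Fix a breadth-first tree with root $o$.

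Given masses $m_i$, assign to each tree edge the extra weight $c'$ equal to $1/(4D)$ times the mass below that edge. The resulting degrees satisfy $\sum_i|c_i'|\le\frac12\sum_i|m_i|$. Hence the map $m\mapsto(c_i+\bar c+c_i')_i$ is a contraction in $\ell_1$. Its fixed point is nonnegative and satisfies $\sum_im_i\le8\Lambda_k^2$.

Use the feasible weights $c+c'$, with Laplacian $L$ and degree matrix $C$. The Cauchy–Schwarz inequality along the paths to the root gives
$$H:=\sum_im_i(w_i-w_o)^2\le4D^2\,w^\top Lw.$$
Since $m_i\ge\bar c$, we also have $2\Lambda_k^2w_o^2=n\bar c\,w_o^2\le2\bar c\|w\|^2+2H$. Therefore
$$w^\top Cw\le\sum_im_iw_i^2\le2H+16\Lambda_k^2w_o^2\le72D^2\,w^\top Lw+\frac{32\Lambda_k^2}n\|w\|^2.$$
This gives (11) with the stated $\eta$. ∎

## Appendix B. Extension to Momentum

Accelerated methods satisfy a weighted form of (4). Take weights with
$$0<a_t\le a_{t+1}\le\frac{t+3}{t+2}a_t,\qquad m_0=0,\qquad0\le m_{t+1}-m_t\le a_t.$$
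Put $(\mathcal M\xi)^t=a_t\xi^t+m_t(\xi^t-\xi^{t-1})$, and replace (4) by
$$\sum_{t\le T}\langle y^t,(\mathcal M\xi)^t\rangle\le0\quad\text{for all }y\text{ and }T.\tag{14}$$
The next result bounds the time needed to recover after the scores change.

**Theorem 3 (Momentum with warm starts).** Suppose Assumptions 1 and 2 hold, $Q\ge250$, and $\psi$ has no mass outside $[-\Delta,\Delta]$. Let the matrices of a linear method satisfy (14) for some $\ell\in[0,1/M]$. Suppose that for every admissible $s'$ there is a choice of $(b^t)$ for which the run on $s'$ has constant estimates and gradients, and the settling time is at most $T$. Then (9) holds. Consequently, so does the lower bound of Corollary 2.

*Proof.* Define $E$ and $B_\phi$ with $\mathcal M\xi$ in place of $\xi$. The proofs of Lemma 2 and of $D\le2T$ are unchanged. Use the two pairs from Lemma 3, each with the $(b^t)$ that makes the run on $s'$ constant. Choose $Z$ outside $\operatorname{supp}\phi$.

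For a fixed agent, the points $(\xi_i^t,y_i^t)$ and the point $(s_i-s_i',0)$ form a monotone subset of $\mathbb R\times[-1,1]$. They therefore lie in the subdifferential of a convex $1$-Lipschitz function $F\ge0$ with $F(s_i-s_i')=0$. By convexity,
$$y_i^t(\mathcal M\xi)_i^t\ge a_t\big(F(\xi_i^t)-F(0)\big)+m_t\big(F(\xi_i^t)-F(\xi_i^{t-1})\big).$$
In the sum over $t\le\tau$, each $F(\xi_i^t)$ has a nonnegative coefficient. The sum is thus at least $-|s_i-s_i'|\sum_{t\le\tau}a_t$. Since $\sum_{t<3T}a_t\le9Ta_T$, inequality (8) becomes
$$E(y)\le27T^2a_T\|s-s'\|_1.$$

For $t\ge T$, on $\operatorname{supp}\phi$, the vector $y_0^t$ vanishes and $y_\phi^t$ is the indicator of $S$. The sequence $\Theta_tm_t$ has total variation at most $3m_{3T}\le27Ta_T$. Summation by parts and (13) give
$$2B_\phi(y_0,y_\phi)\ge|S|\,Ta_T(R-4\Delta-108\Delta)\ge\tfrac14\nu(\phi)\,Ta_TR.$$
Apply Lemma 2 as in Theorem 1. The factor $a_T$ cancels, and (9) follows. ∎

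**Example 2.** Let $P\succeq0$ have off-diagonal entries only on edges. Nesterov's method for $\sum_if_i(w_i)+\frac12w^\top Pw$ is
$$e^t=u^t+Pw^t,\qquad x^t=w^t-\alpha e^t,\qquad w^{t+1}=x^t+\frac{a_t-1}{a_{t+1}}(x^t-x^{t-1}).$$
Take $a_t=\min\{1+t/2,\bar a\}$ with $\bar a\in[1,\infty]$, and suppose $2\alpha\max\{M,\|P\|\}\le1$. The weights $a_t$ and $m_t=a_t(a_t-1)$ meet the conditions above.

From zero initial state, induction gives $(\mathcal Mx)^t=-\alpha a_t\sum_{\tau\le t}a_\tau e^\tau$. With inner products summed over $t\le T$, this implies $\langle e,\mathcal Mx\rangle\le0$.

The form $J(z)=\langle z,\mathcal Mz\rangle$ is positive semidefinite, by the convexity argument above with $F(z)=z^2/2$. Diagonalizing $P$ then gives $\langle Pw,\mathcal Mw\rangle\ge2\alpha J(Pw)$. Hence
$$\langle u,\mathcal Mw\rangle\le\alpha J(u+Pw)-2\alpha J(Pw)\le2\alpha J(u),$$
which is (14) with $\ell=2\alpha$.
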